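# Exact Rank Threshold for Low-Rank Semidefinite Programming with Corrupted Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust losses are used in semidefinite programs (SDPs) because some observations may come from an attacker. In practice, the matrix variable is factorized as $XX^\top$ with $r$ columns, and the problem is solved locally. The usual choice $r\approx\sqrt{2m}$ for $m$ observations is justified only for generic data, which an attacker need not supply. In this paper, we determine how many columns are needed when an attacker sees $m$ generic observations and then rewrites $k$ of them. For the $\ell_1$-loss, with arbitrary cost and measurement matrices, every local minimizer solves the SDP if $r(r+3)>2m+k(k+1)$. Whenever this inequality fails, some instance can be attacked successfully. The required rank is thus $\sqrt{2m+k^2}+O(1)$. No constraint qualification is assumed. The same threshold holds for the square loss and, with optimality replaced by stationarity for the SDP, for the common nonconvex losses.

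## 1 Introduction

Matrix completion, kernel learning and variance unfolding all fit a positive semidefinite (PSD) matrix to linear observations. They can be written as

$$\min_{Z\succeq0}\;F(Z)\equiv\sum_{\tau=1}^m\ell\big(\langle Q_\tau,Z\rangle-t_\tau\big)+\langle C,Z\rangle,\tag{1}$$

where $Q_\tau$ and $C$ are symmetric $n\times n$ matrices, $t_\tau$ is the $\tau$th observation, and $\ell$ is a loss. To save time and space, one usually follows Burer and Monteiro [2] and solves

$$\min_{X\in\mathbb R^{n\times r}}\;R(X)\equiv F(XX^\top).\tag{2}$$

Yao, Yang, Hu and Kwok [1] pointed out that some $t_\tau$ may be supplied by spammers or attackers. They therefore took $\ell$ to be the $\ell_1$-loss or a concave function of it, with all regularizers collected in $C$. Their algorithm, SDP-RL, seeks a critical point of (2). In their kernel learning and unfolding experiments, the rank is set by the square-root rule of [2].

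However, the theory behind this rule needs generic data. An attacker can choose values that create a bad local minimizer of (2), even when they barely move the solution of (1). This raises the following question: *how many columns must be added to $X$ when $k$ observations are corrupted?*

We show that the answer is given exactly by

$$r(r+3)>2m+k(k+1).\tag{3}$$

For $k\ll\sqrt m$, the whole attack costs only about $k^2/(2\sqrt{2m})$ columns. For $k\gg\sqrt m$, each further corruption costs about one column. For example, with $m=10^6$ and $k=0,10^2,10^3,10^4$, the smallest safe ranks are $1413$, $1417$, $1731$ and $10099$.

The contributions are as follows.

- Under (3), every local minimizer for the $\ell_1$-loss solves (1). The attacker may choose both positions and values after seeing the data (Section 3.2).
- The guarantee includes local minimizers at which no single multiplier satisfies the second-order condition. An attacker can create such points, and the classical rank-deficiency certificate fails there (Sections 3.1 and 3.3).
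- Condition (3) is sharp for every $m$ and $k$ (Section 3.4). It also gives the exact rank for a family of PSD matrix completion problems (Section 5).
- The threshold is unchanged for the square loss and for the nonconvex losses of [1] (Section 4).

**Notations.** We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, $[m]=\{1,\dots,m\}$ and $\mathcal A(Z)=(\langle Q_\tau,Z\rangle)_{\tau\in[m]}$. The space of symmetric $r\times r$ matrices is $\mathbb S^r$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. All proofs are in the Appendix.

## 2 Related Works

### 2.1 Rank Guarantees for Factorized SDP

A solvable SDP with $m$ equality constraints has a solution whose rank $r$ satisfies $r(r+1)\le2m$ [3], [4]. For smooth problems, a rank-deficient second-order critical point is optimal [5]. Building on this, Boumal et al. [6] proved that all second-order critical points are optimal for a generic cost when $r(r+1)>2m$. Waldspurger and Waters [7] relaxed this to $r(r+3)>2m$, and showed that this is essentially optimal. The square loss is treated in [8], and generic constraint matrices in [9].

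Without genericity, $r>m$ suffices for smooth equality-constrained problems [6], and a rank linear in $m$ can be necessary [8], [10].

Table 1 summarizes these results. Condition (3) reduces to the number in [7] when $k=0$, and to $r>m$ when $k=m$. Our subject is the dependence on $k$, which to our knowledge has not been studied.

**Table 1.** Ranks that exclude spurious second-order critical points.

| | generic data | fitting term | rank |
|---|---|---|---|
| [6] | $C$ | smooth equality constraints | $r(r+1)>2m$ |
| [7] | $C$ | smooth equality constraints | $r(r+3)>2m$ |
| [8] | $C$ | square loss | $r(r+1)>2m$ |
| [9] | $C$, or all $Q_\tau$ | constraints | $r(r+1)>2m$ |
| [6] | none | smooth equality constraints | $r>m$ |
| this paper | $m-k$ of the $t_\tau$ | $\ell_1$, nonconvex or square loss | $r(r+3)>2m+k(k+1)$ |

### 2.2 Second-Order Conditions without Regularity

For nonsmooth objectives, the second-order necessary condition involves a maximum over multipliers [11]. In general, one can only extract a single multiplier whose Hessian has bounded index. Such bounds are obtained by penalization in [12], and the case of two quadratic forms is Yuan's lemma [13]. The first step in our proof of Proposition 1 is a version of that argument.

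Generic perturbations remove these degeneracies [14], [15], but this does not help when an attacker moves last. Degenerate critical points also arise naturally in robust low-rank recovery [16].

### 2.3 Definable Sets

As in [14], we use tame geometry to study how solutions vary with the data. "Definable" refers to the real field with the exponential function, which is o-minimal [17]. Semialgebraic sets are definable, and definability is preserved by first-order formulas. We need three standard facts [18].

- **(F1)** A definable subset of $\mathbb R^p$ with empty interior has Lebesgue measure zero.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** A definable map on an open set is $C^1$ on a dense open subset.

## 3 Attacks on SDP Learning with $\ell_1$-Loss

In this section, $\ell(e)=|e|$. Let $t^\circ\in\mathbb R^m$ be the clean observations. An *attack on* $K\subseteq[m]$ is any $t\in\mathbb R^m$ with $t_\tau=t_\tau^\circ$ for all $\tau\notin K$.

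### 3.1 Spurious Points

Given $X$, let $e=\mathcal A(XX^\top)-t$ be the residual, and let $\mathcal I=\{\tau:e_\tau=0\}$ index the observations that are fitted exactly. Define

$$S(y)=C+\sum_\tau y_\tau Q_\tau,\qquad \mathcal Y=\{y:\;y_\tau\in\partial\ell(e_\tau)\text{ for all }\tau,\;\;S(y)X=0\}.$$

If $S(y)\succeq0$ for some $y\in\mathcal Y$, then $XX^\top$ solves (1). Indeed, convexity gives $F(Z)\ge F(XX^\top)+\langle S(y),Z\rangle$.

**Definition 1.** $X$ is *second-order critical* if $\mathcal Y\neq\emptyset$ and

$$\max_{y\in\mathcal Y}\,\langle S(y)U,U\rangle\ge0\quad\text{whenever }\langle Q_\tau X,U\rangle=0\text{ for all }\tau\in\mathcal I.\tag{4}$$

Such a point is *spurious* if no $y\in\mathcal Y$ has $S(y)\succeq0$.

The following Lemma is an instance of the conditions in [11].

**Lemma 1.** *Every local minimizer of $R$ is second-order critical.*

The maximum in (4) cannot be dropped. Take $n=2$, $r=1$, two observations set to zero, and

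$$R(x)=|x_1^2-x_2^2|+|2x_1x_2|-\tfrac12\|x\|^2\;\ge\;\tfrac12\|x\|^2 .$$

The point $x=0$ is a strict minimizer and is rank-deficient. Yet every $S(y)$ has trace $-1$. Hence $x=0$ is spurious, and no single $y$ satisfies (4) for all $U$.

### 3.2 A Sufficient Rank

**Theorem 1.** *Fix any $C,Q_1,\dots,Q_m$. For Lebesgue-almost every $t^\circ$, the following holds simultaneously for all $r$, all $K\subseteq[m]$ and all attacks on $K$. If $X\in\mathbb R^{n\times r}$ is spurious, then*

$$r(r+3)\le2m_X+k_X(k_X+1),\qquad\text{where } m_X=|\mathcal I|,\;\;k_X=|\mathcal I\cap K|.\tag{5}$$

*In particular, under (3), no attack on at most $k$ observations leaves a spurious point.*

By Lemma 1, every local minimizer then solves (1). The condition on $t^\circ$ holds almost surely if the clean observations carry noise with a joint density, however small that noise is.

**Remark 1.** Only corruptions that are fitted exactly appear in (5). A gross outlier, with $|t_\tau|>\|Q_\tau\|\|X\|_F^2$, is counted in neither $m_X$ nor $k_X$. Thus, only plausible-looking corruptions can raise the required rank.

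### 3.3 A Dimension Bound

Suppose that attacks succeed for an open set of clean data. The spurious points then form a smooth family, with a space $\mathcal D$ of velocities. Two more spaces are involved:

- $\mathcal T$ contains the directions tested in (4);
- $\mathcal W$ consists of the matrices $W$ for which $X(I+W)X^\top$ fits the same observations as $X$.

When $r$ is large, $\mathcal W$ is large. The following Proposition shows that this is impossible at a spurious point.

**Proposition 1.** *Let $\mathcal S\subset\mathbb S^n$ be a nonempty compact convex set that contains no PSD matrix. Let $\mathcal T,\mathcal D\subseteq\mathbb R^{n\times r}$ and $\mathcal W\subseteq\mathbb S^r$ be subspaces, and let $k$ be an integer, such that*

- *(a) $\max_{S\in\mathcal S}\langle ST,T\rangle\ge0$ for all $T\in\mathcal T$;*
- *(b) $\langle SD,T\rangle=0$ for all $S\in\mathcal S$, $D\in\mathcal D$ and $T\in\mathcal T$;*
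- *(c) $DW\in\mathcal T$ for all $D\in\mathcal D$ and $W\in\mathcal W$;*
- *(d) $\operatorname{codim}(\mathcal D+\mathcal T)+\dim\mathcal S\le k$.*

*Then $\dim\mathcal W+r\le\operatorname{codim}\mathcal T+\binom{k+1}2$.*

The idea is that (a), (b) and (d) force almost all directions of negative curvature into $\mathcal D$. By (c), multiplication by $W$ moves them into $\mathcal T$. The curvature stays negative if $W$ attains its norm at a suitable vector, and the next Lemma supplies such a $W$. It is the source of the term $\binom{k+1}{2}$. Like the related Krein–Krasnosel'skii–Milman lemma [19], it rests on the Borsuk–Ulam theorem.

**Lemma 2.** *Let $L\subseteq\mathbb R^r$ be a subspace of codimension $\kappa$, and let $\mathcal W\subseteq\mathbb S^r$ be a subspace with $\dim\mathcal W>\binom{\kappa+1}2$. Then there are $W\in\mathcal W$ and $z\in L$ with $\|W\|=\|z\|=\|Wz\|=1$.*

### 3.4 A Matching Attack

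Let $0\le k\le r$ and $n=r+1$. Split the row indices into $\{0\}$, $H=\{1,\dots,r-k\}$ and $G=\{r-k+1,\dots,r\}$. We observe the entries $Z_{ij}$ for $(i,j)$ in

$$\Omega_0=\{(i,j):0\le i\le j\le r\}\setminus\big(\{(0,0)\}\cup(G\times G)\big).$$

Note that $2|\Omega_0|=r(r+3)-k(k+1)$.

Given a positive definite matrix $M$, let $a=M_{HH}^{-1}M_{H0}$. Choose $x_1,\dots,x_r\in\mathbb R^r$ with Gram matrix $(M_{ij})_{1\le i,j\le r}$, and set $x_0=\sum_{i\in H}a_ix_i$. Let $\bar X$ have rows $x_0^\top,\dots,x_r^\top$, and let $\bar Z=\bar X\bar X^\top$.

Then $\bar Z$ agrees with $M$ on $\Omega_0$, except at the $k$ entries $(0,j)$ with $j\in G$. The attacker replaces those entries by the values in $\bar Z$. Near $\bar X$, the vector $x_0$ then cannot leave the span of $\{x_i:i\in H\}$ without breaking an observation, even if the cost rewards a larger $Z_{00}$. For $k=r$, this is essentially the example in [8].

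**Theorem 2.** *Let $0\le k\le m$ and $r\ge1$ violate (3). There are $C,Q_1,\dots,Q_m\in\mathbb S^{r+1}$ and a nonempty open set of clean vectors $t^\circ$ such that, for each of them, some attack on at most $k$ observations gives $R$ a spurious local minimizer.*

## 4 Attacks on SDP Learning using Nonconvex Loss

We now allow any loss that satisfies the following Assumption.

**Assumption 1.** $\ell:\mathbb R\to\mathbb R$ is definable, and is $C^2$ outside a finite set $\mathcal B$. At every point, it has finite one-sided derivatives with $\ell'_-\le\ell'_+$.

This covers the $\ell_1$, square and Huber losses. It also covers $\ell(e)=\phi(|e|)$ for all four concave functions $\phi$ in [1], namely the Geman, Laplace, log-sum and leaky minimax concave penalties.

Set $\partial\ell=[\ell'_-,\ell'_+]$ and define $\mathcal Y$ as before. Let

$$\mathcal I_0=\{\tau:e_\tau\in\mathcal B\},\qquad\mathcal I_1=\{\tau\notin\mathcal I_0:\ell''(e_\tau)\ne0\},\qquad\mathcal I=\mathcal I_0\cup\mathcal I_1.$$

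In Definition 1, replace (4) by

$$\max_{y\in\mathcal Y}\langle S(y)U,U\rangle+2\sum_{\tau\in\mathcal I_1}\ell''(e_\tau)\langle Q_\tau X,U\rangle^2\ge0\quad\text{whenever }\langle Q_\tau X,U\rangle=0\text{ for all }\tau\in\mathcal I_0.\tag{6}$$

For the $\ell_1$-loss, $\mathcal B=\{0\}$ and $\mathcal I_1=\emptyset$, so the definitions agree with those in Section 3.

**Theorem 3.** *Lemma 1 and Theorem 1 hold for every loss satisfying Assumption 1. Theorem 2 holds for $\ell(e)=e^2/2$, and for every such loss of the form $\phi(|e|)$ with $\phi(0)=0$ and $\phi'(0)>0$.*

For convex $\ell$, a non-spurious second-order critical point again solves (1).

For concave increasing $\phi$, problem (1) is itself nonconvex, and such a point gives a stationary point of (1). More precisely, $XX^\top$ globally minimizes

$$\sum_\tau\phi'(|e_\tau|)\,\big|\langle Q_\tau,Z\rangle-t_\tau\big|+\langle C,Z\rangle$$

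over all $Z\succeq0$, because this convex function has the same multiplier set $\mathcal Y$ at $X$. These are the weights that SDP-RL uses in its majorization step.

**Remark 2.** Equality-constrained SDPs are also covered. A non-optimal second-order critical point in the sense of [9], with multiplier $y$, is spurious for the loss $N|\cdot|$ whenever the integer $N$ exceeds $\|y\|_\infty$. Theorem 3 applies to these countably many losses simultaneously.

## 5 Example Application: PSD Matrix Completion

The instance in Theorem 2 has an indefinite slack matrix built into its cost, and its SDP is unbounded below. The attack also works on the coercive completion model of [1], in which

$$R(X)=\sum_{(i,j)\in\Omega}\big|(XX^\top)_{ij}-O_{ij}\big|+\frac\gamma2\|X\|_F^2.\tag{7}$$

Let $\Omega$ consist of $\Omega_0$ and all diagonal positions, so that $m=\binom{r+2}2-\binom k2$.

**Proposition 2.** *Let $2\le k\le r$ and $0<\gamma<2$, and let the clean observations be the entries on $\Omega$ of a matrix $M\in\mathbb S^{r+1}$.*

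*(i) For every $M$ near $I$, an attack on $k$ entries gives (7), with $r$ columns, a local minimizer that is not global.*

*(ii) For almost every $M$ and every attack on at most $k$ entries, all local minimizers of (7) with $r+1$ columns are global.*

For example, let $k=r$. Then $m=2r+1$, and about $2\sqrt r$ columns suffice for almost all clean data. After the attack, even $r$ columns are unsafe. Moreover, the attacker's changes tend to zero as $M\to I$.

## 6 Conclusion

In this paper, we determined the rank at which factorized SDP with a robust loss withstands $k$ adaptively corrupted observations. In the rank count, these corruptions act like $\binom{k+1}2$ additional observations, and a matrix completion pattern shows that this is exact.

The results concern exact local minimizers and second-order critical points. They do not show that SDP-RL avoids saddle points, and they give no running time. Noise added after the attack returns one to the case $k=0$. However, a perturbation $\xi$ changes the $\ell_1$ objective by at most $\|\xi\|_1$, so the trap survives as an approximate local minimizer. A quantitative version of (3) for such points remains open.

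## Appendix A: Proof

Lemma 1 and Theorems 1 and 2 are proved directly for the losses of Section 4. This also proves Theorem 3.

### A.1 Lemma 1

Let $\mathcal Y_0=\prod_\tau\partial\ell(e_\tau)$, which is a compact box. The directional derivative of $R$ at $X$ along $V$ is $\max_{y\in\mathcal Y_0}2\langle S(y)X,V\rangle$. It is nonnegative for all $V$. By separation, $S(y)X=0$ for some $y\in\mathcal Y_0$, so $\mathcal Y\ne\emptyset$.

Let $U$ be as in (6), and consider the path $X+\epsilon U+\epsilon^2V$. The residuals indexed by $\mathcal I_0$ change by only $O(\epsilon^2)$. Hence the term of order $\epsilon$ in $R$ is $2\langle S(y)X,U\rangle$ for any $y\in\mathcal Y$, which is zero. The coefficient of $\epsilon^2$ must therefore be nonnegative:

$$\max_{y\in\mathcal Y_0}\big[\langle S(y)U,U\rangle+2\langle S(y)X,V\rangle\big]+2\sum_{\tau\in\mathcal I_1}\ell''(e_\tau)\langle Q_\tau X,U\rangle^2\ge0.$$

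Take the infimum over $V$. The bracket is affine in each of $y$ and $V$, and $\mathcal Y_0$ is compact and convex, so the infimum and maximum can be exchanged. The inner infimum is $-\infty$ unless $S(y)X=0$. This gives (6). ∎

### A.2 Lemma 2

The case $\kappa=0$ is immediate. Otherwise, let $B\in\mathbb R^{\kappa\times r}$ have kernel $L$.

For odd $p$, the map $W\mapsto BW^pB^\top$ is odd and continuous from $\{W\in\mathcal W:\|W\|=1\}$ to $\mathbb S^\kappa$. Since $\dim\mathcal W>\dim\mathbb S^\kappa$, the Borsuk–Ulam theorem gives a zero $W_p$.

Along a subsequence, $W_p\to W$ and $W_p^p\to V$, where $\|W\|=\|V\|=1$ and $BVB^\top=0$. Moreover,

$$\|(I-W_p^2)W_p^p\|\le\max_{|x|\le1}(1-x^2)|x|^p\to0,$$

so $W^2V=V$.

The range of $V$ meets $L$ nontrivially. Indeed, if $VB^\top\ne0$, any nonzero column of $VB^\top$ lies in both spaces. If $VB^\top=0$, then $BV=0$, and the whole range of $V$ lies in $L$.

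A unit vector $z$ in the intersection satisfies $W^2z=z$, and hence $\|Wz\|=1$. ∎

### A.3 Proposition 1

Let $\mathcal N=\operatorname{span}(\mathcal S-\mathcal S)$, $c=\dim\mathcal N=\dim\mathcal S$ and $k'=\operatorname{codim}(\mathcal D+\mathcal T)$. By (d), $k'+c\le k$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal N$.

**Step 1: choosing one matrix in $\mathcal S$.** Define

$$g(Z)=\max_{S\in\mathcal S}\big[\langle S,Z\rangle-\tfrac12\|S\|_F^2\big].$$

By (a), $g(TT^\top)$ is bounded below on $\mathcal T$. For $\epsilon>0$, let $T_\epsilon$ minimize $g(TT^\top)+\epsilon\|T\|_F^2$ over $\mathcal T$. Comparison with $T=0$ shows that $\epsilon\|T_\epsilon\|_F^2$ is bounded. Thus

$$\epsilon\|T_\epsilon\|_F\to0\quad\text{as }\epsilon\to0.\tag{8}$$

Let $S_\epsilon$ attain the maximum at $Z_\epsilon=T_\epsilon T_\epsilon^\top$. By strong concavity,

$$\langle S,Z_\epsilon\rangle-\tfrac12\|S\|_F^2\le g(Z_\epsilon)-\tfrac12\|S-S_\epsilon\|_F^2\quad\text{for all }S\in\mathcal S.$$

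Since $S-S_\epsilon\in\mathcal N$, it follows that

$$g(Z_\epsilon+\Delta)\le g(Z_\epsilon)+\langle S_\epsilon,\Delta\rangle+\tfrac12\|\Pi\Delta\|_F^2.$$

Apply this with $\Delta=(T_\epsilon+\theta T)(T_\epsilon+\theta T)^\top-Z_\epsilon$, and use the minimality of $T_\epsilon$. The terms of order $\theta$ and $\theta^2$ give, for all $T\in\mathcal T$,

$$\langle(S_\epsilon+\epsilon I)T_\epsilon,T\rangle=0,\tag{9}$$

$$\langle(S_\epsilon+\epsilon I)T,T\rangle+2\|\Pi(TT_\epsilon^\top)\|_F^2\ge0.\tag{10}$$

We now bound the index of the form $\langle(S_\epsilon+\epsilon I)T,T\rangle$ on $\mathcal T$. If $T_\epsilon=0$, it is zero by (10).

If $T_\epsilon\ne0$, then $\langle S_\epsilon T_\epsilon,T_\epsilon\rangle<0$ by (9). By (a), $\langle ST_\epsilon,T_\epsilon\rangle$ is therefore not constant on $\mathcal S$, so $\Pi(T_\epsilon T_\epsilon^\top)\ne0$. By (9) and (10), the form is nonnegative on

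$$\{T\in\mathcal T:\Pi(TT_\epsilon^\top)=0\}\oplus\mathbb RT_\epsilon,$$

which has codimension at most $c-1$ in $\mathcal T$.

Take a sequence $\epsilon\to0$ along which $S_\epsilon\to\bar S\in\mathcal S$. Let $q(U)=\langle\bar SU,U\rangle$, and let $j$ be the index of $q$ on $\mathcal T$. Since negative definiteness is an open condition,

$$j\le\max(c-1,0).\tag{11}$$

**Step 2: negative directions in $\mathcal D$.** The matrix $\bar S$ has $\nu\ge1$ negative eigenvalues. So $q$ has index $\nu r$ on $\mathbb R^{n\times r}$, and index at least $\nu r-k'$ on $\mathcal D+\mathcal T$. By (b), the latter index is the sum of the indices on $\mathcal D$ and on $\mathcal T$. Hence $q$ is negative definite on a subspace $\mathcal D_-\subseteq\mathcal D$ of dimension at least $\nu r-k'-j$.

Let $P$ be the orthogonal projection onto the negative eigenspaces of $\bar S$. The map $D\mapsto PD$ is injective on $\mathcal D_-$, because $PD=0$ implies $q(D)\ge0$. Its image thus has codimension at most $k'+j$ in $\{U:PU=U\}$.

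Fix a unit vector $u$ with $\bar Su=-\mu u$ and $\mu>0$. Then

$$L=\{z\in\mathbb R^r:uz^\top\in P\mathcal D_-\}$$

has codimension $\kappa\le k'+j$. For $z\in L$, let $D_z$ be the unique element of $\mathcal D_-$ with $PD_z=uz^\top$. It depends linearly on $z$, and $q(D_z)<0$ for $z\neq0$.

**Step 3: applying Lemma 2.** We claim that, for any subspace $\mathcal W'\subseteq\mathbb S^r$,

$$q(D_zW)\ge0\ \text{ for all }z\in L,\ W\in\mathcal W'\quad\Longrightarrow\quad\dim\mathcal W'\le\tbinom{\kappa+1}2.\tag{12}$$

Otherwise, Lemma 2 gives $W\in\mathcal W'$ and $z\in L$ with $\|W\|=\|z\|=\|Wz\|=1$. Write $\bar S_+$ for the positive part of $\bar S$. Since $PD_zW=u(Wz)^\top$,

$$q(D_zW)=\|\bar S_+^{1/2}D_zW\|_F^2-\mu\|Wz\|^2\le\|\bar S_+^{1/2}D_z\|_F^2-\mu=q(D_z)<0,$$

which is a contradiction.

**Step 4: the case $j=0$.** Here $q\ge0$ on $\mathcal T$. By (c) and (12), $\dim\mathcal W\le\binom{\kappa+1}{2}\le\binom{k+1}2$. Also, $\mathcal T$ meets the $r$-dimensional space $\{uz^\top:z\in\mathbb R^r\}$ only at zero, so $\operatorname{codim}\mathcal T\ge r$. The conclusion follows.

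**Step 5: the case $j\ge1$.** By (11), $\kappa\le k'+c-1\le k-1$.

By (b), the space $\mathcal G=\{\bar SD_z:z\in L\}$ lies in $\mathcal T^\perp$. It has dimension $r-\kappa$, since $q(D_z)<0$ for $z\ne0$. Let $\mathcal H$ be its orthogonal complement in $\mathcal T^\perp$, and set

$$\mathcal W_\epsilon=\{W\in\mathcal W:T_\epsilon W\perp\mathcal H\}.$$

Along a further subsequence, these spaces have constant dimension and converge to a subspace $\mathcal W'\subseteq\mathcal W$. It satisfies

$$\dim\mathcal W'\ge\dim\mathcal W-\dim\mathcal H=\dim\mathcal W-\operatorname{codim}\mathcal T+r-\kappa.\tag{13}$$

We check the hypothesis of (12) for $\mathcal W'$. Let $W\in\mathcal W'$, and choose $W_\epsilon\in\mathcal W_\epsilon$ with $W_\epsilon\to W$. For $z\in L$, we have $D_zW_\epsilon\in\mathcal T$ by (c). So (9) and (8) give

$$\langle T_\epsilon W_\epsilon,S_\epsilon D_z\rangle=\langle S_\epsilon T_\epsilon,D_zW_\epsilon\rangle=-\epsilon\langle T_\epsilon,D_zW_\epsilon\rangle\to0.$$

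Let $z$ run over a basis of $L$. The matrices $S_\epsilon D_z$ lie in $\mathcal T^\perp$ by (b). Together with a fixed basis of $\mathcal H$, they converge to a basis of $\mathcal T^\perp$. All their inner products with $T_\epsilon W_\epsilon$ tend to zero. Hence the orthogonal projection of $T_\epsilon W_\epsilon$ onto $\mathcal T^\perp$ tends to zero.

For $N\in\mathcal N$ and $z\in L$, condition (b) gives $ND_z\in\mathcal T^\perp$. Therefore

$$\langle N,D_zW_\epsilon T_\epsilon^\top\rangle=\langle ND_z,T_\epsilon W_\epsilon\rangle\to0,$$

that is, $\Pi(D_zW_\epsilon T_\epsilon^\top)\to0$. Taking $T=D_zW_\epsilon$ in (10) and passing to the limit gives $q(D_zW)\ge0$.

Finally, (12) and (13) yield

$$\dim\mathcal W+r-\operatorname{codim}\mathcal T\le\tbinom{\kappa+1}2+\kappa<\tbinom{\kappa+2}2\le\tbinom{k+1}2.\qquad∎$$

### A.4 Theorem 1

**Step 1: reduction to a smooth family.** Fix $r$, $K$ and disjoint sets $\mathcal I_0,\mathcal I_1\subseteq[m]$. Let $\mathcal P\subseteq\mathbb R^{[m]\setminus K}$ consist of those $s$ that extend to some $t\in\mathbb R^m$ having a spurious point with these index sets. The set $\mathcal P$ is definable.

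We show that (5) holds whenever $\mathcal P$ has nonempty interior. When $K=[m]$, this means that $\mathcal P$ is nonempty, and all derivatives below are zero. The Theorem then follows from (F1), since there are only countably many choices of $(r,K,\mathcal I_0,\mathcal I_1)$.

By (F2) and (F3), there is a $C^1$ selection $s\mapsto(t(s),X(s))$ on a nonempty open subset of $\mathcal P$. Rank is lower semicontinuous, so after shrinking this set, both linear maps

$$(y_\tau)_{\tau\in\mathcal I_0}\mapsto\sum_{\tau\in\mathcal I_0}y_\tau Q_\tau X(s),\qquad \mathbb S^r\ni W\mapsto\big(\langle Q_\tau,X(s)WX(s)^\top\rangle\big)_{\tau\in\mathcal I}\tag{14}$$

have constant rank.

We use one elementary fact. If a solvable linear system has $C^1$ data and constant rank, then any solution at one parameter value extends to a $C^1$ solution nearby. This holds because the pseudoinverse is $C^1$ under constant rank.

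Fix $s$, write $X=X(s)$, and let a dot denote the derivative along a direction $\sigma\in\mathbb R^{[m]\setminus K}$. Let $JU=(\langle Q_\tau X,U\rangle)_{\tau\in\mathcal I}$, and let $J_0$ consist of the components in $\mathcal I_0$. Define

$$\mathcal S=\{S(y):y\in\mathcal Y\},\qquad\mathcal T=\ker J+\{XB:B\in\mathbb R^{r\times r}\},$$

$$\mathcal D=\{\dot X:\sigma\in\mathbb R^{[m]\setminus K}\},\qquad\mathcal W=\{W\in\mathbb S^r:J(XW)=0\}.$$

As $X$ is spurious, $\mathcal S$ is nonempty, compact and convex, and contains no PSD matrix. We verify the conditions of Proposition 1 with $k=k_X$.

**Step 2: conditions (a)–(c).** Condition (a) follows from (6) and $S(y)X=0$.

For (b), take $y\in\mathcal Y$. At nearby parameters, prescribe $y_\tau=\ell'(e_\tau)$ for $\tau\notin\mathcal I_0$, and regard $S(y)X=0$ as a linear system in the remaining coordinates. It is solvable, because every point of the family has a multiplier, and it has constant rank by (14). So $y$ extends to a $C^1$ solution. The extension need not stay in the subdifferentials. Differentiating gives

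$$S(y)\dot X=-\sum_{\tau\in\mathcal I_0}\dot y_\tau Q_\tau X-\sum_{\tau\in\mathcal I_1}\ell''(e_\tau)\dot e_\tau Q_\tau X.\tag{15}$$

Thus $S(y)\dot X$ is orthogonal to $\ker J$. It is also orthogonal to every $XB$, since $S(y)X=0$. This proves (b).

For (c), extend $W\in\mathcal W$ to a $C^1$ family in the kernel of the second map in (14). Differentiating gives $J(2\dot XW+X\dot W)=0$. Hence $\dot XW\in\mathcal T$.

**Step 3: condition (d).** Let $c=|\mathcal I|-\operatorname{rank}J$ and $c_0=|\mathcal I_0|-\operatorname{rank}J_0$. The difference of two elements of $\mathcal Y$ is supported on $\mathcal I_0$ and lies in $\ker J_0^*$. So $\dim\mathcal S\le c_0$.

Consider a direction $\sigma$ with $J\dot X=0$. Then $\dot t_\tau=-\dot e_\tau$ for $\tau\in\mathcal I$. This vanishes on $\mathcal I_0$, where $e_\tau$ stays in the finite set $\mathcal B$. For $U\in\ker J_0$, equation (15) shows that

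$$h(U)\equiv\langle S(y)\dot X,U\rangle=-\sum_{\tau\in\mathcal I_1}\ell''(e_\tau)\dot e_\tau\langle Q_\tau X,U\rangle$$

does not depend on $y\in\mathcal Y$, and that $h(\dot X)=0$.

Replacing $U$ by $U+\theta\dot X$ therefore changes the left side of (6) by $2\theta h(U)$. As $\theta\in\mathbb R$ is arbitrary, $h$ vanishes on $\ker J_0$. In other words, $\eta=(\ell''(e_\tau)\dot e_\tau)_{\tau\in\mathcal I_1}$ satisfies

$$\sum_{\tau\in\mathcal I_1}\eta_\tau Q_\tau X\in\operatorname{span}\{Q_\tau X:\tau\in\mathcal I_0\}.$$

The vectors $\eta$ with this property form a space of dimension $|\mathcal I_1|-(\operatorname{rank}J-\operatorname{rank}J_0)=c-c_0$.

Since $\ell''(e_\tau)\ne0$ on $\mathcal I_1$, the map $\sigma\mapsto(\dot t_\tau)_{\tau\in\mathcal I}$ has rank at most $c-c_0$ on $\{\sigma:J\dot X=0\}$. That subspace has codimension $\dim J\mathcal D$. On the whole space, the map has rank at least $|\mathcal I|-k_X$, because $\dot t_\tau=\sigma_\tau$ for $\tau\notin K$. Therefore

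$$|\mathcal I|-k_X\le\dim J\mathcal D+c-c_0.$$

It follows that

$$\operatorname{codim}(\mathcal D+\mathcal T)\le\operatorname{rank}J-\dim J\mathcal D\le k_X-c_0,$$

which proves (d).

**Step 4: counting dimensions.** The vector $J(XB)$ depends only on the symmetric part of $B$. Hence

$$\operatorname{codim}\mathcal T=\operatorname{rank}J-\Big[\tbinom{r+1}2-\dim\mathcal W\Big]\le m_X-\tbinom{r+1}2+\dim\mathcal W.$$

Proposition 1 now gives $\binom{r+1}2+r\le m_X+\binom{k_X+1}2$, which is (5). ∎

### A.5 Theorem 2

We first reduce to the setting of Section 3.4. If $k\le r$, the failure of (3) means that $m\ge|\Omega_0|$. If $k>r$, we use the construction with $k=r$, which has $|\Omega_0|=r\le m$. Extra observations with $Q_\tau=0$ only add a constant to $R$. So we may assume that $k\le r$ and $\mathcal A(Z)=(Z_{ij})_{(i,j)\in\Omega_0}$.

Choose $C$ so that $\langle C,Z\rangle=-Z_{00}/4$. Then $S(y)_{00}=-1/4$ for every $y$. By Lemma 1, every local minimizer is spurious, and it remains to make $\bar X$ a local minimizer.

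**Two estimates.** Let $w=(1,-a,0)\in\mathbb R^{r+1}$, so that $\bar X^\top w=0$. For every symmetric $Z$,

$$w^\top Zw=Z_{00}+\langle v,\mathcal A(Z)\rangle.$$

Here $v_{0i}=-2a_i$ and $v_{ii}=a_i^2$ for $i\in H$, $v_{ij}=2a_ia_j$ for $i<j$ in $H$, and all other entries of $v$ are zero. Write $Z=XX^\top$ and $d=\mathcal A(Z-\bar Z)$. Then

$$Z_{00}-\bar Z_{00}=\|X^\top w\|^2-\langle v,d\rangle.\tag{16}$$

Let $X'$ be the square matrix formed by rows $1,\dots,r$ of $X$. The $j$th entry of $X'X^\top w$ is

$$\big((Z-\bar Z)w\big)_j=d_{0j}-\sum_{i\in H}a_id_{ij},$$

where $d_{ij}=d_{ji}$. This involves only observed entries, so $\|X'X^\top w\|\le(1+\sqrt2\|a\|)\|d\|$.

When $M$ is near $I$ and $X$ is near $\bar X$, the vector $a$ is small and the singular values of $X'$ are near one. Hence

$$\|X^\top w\|^2\le2\|d\|^2.\tag{17}$$

**Losses $\phi(|e|)$, including the $\ell_1$-loss.** Let $t^\circ=\mathcal A(M)$ and $t=\mathcal A(\bar Z)$. These differ in at most $k$ entries, and $t^\circ$ covers an open set as $M$ varies near $I$.

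Take $M$ close enough to $I$ that $\|v\|_\infty\le\phi'(0)$. For small $\alpha\ge0$, we have $\phi(\alpha)\ge\phi'(0)\alpha/2$. So (16) and (17) give, for $X$ near $\bar X$,

$$R(X)-R(\bar X)\ge\frac{\phi'(0)}4\|d\|_1-\frac12\|d\|^2\ge0.$$

**Square loss.** Let $t^\circ=\mathcal A(M)+v/4$ and $t=\mathcal A(\bar Z)+v/4$. These again differ in at most $k$ entries. By (16) and (17),

$$R(X)-R(\bar X)=\tfrac12\|d\|^2-\tfrac14\|X^\top w\|^2\ge0.$$

The vector $v$ is a smooth function of $b=\mathcal A(M)$. At $b=\mathcal A(I)$, the derivative of $b\mapsto b+v/4$ halves the coordinates $(0,i)$ with $i\in H$ and fixes the others. By the inverse function theorem, $t^\circ$ again covers an open set. ∎

### A.6 Proposition 2

**Conclusion (i).** Set $O_{0j}=\bar Z_{0j}$ for $j\in G$, and keep $O_{ij}=M_{ij}$ elsewhere. Then $\bar Z$ fits every observation except $(0,0)$. At that position,

$$\bar Z_{00}=M_{0H}M_{HH}^{-1}M_{H0}<M_{00}.$$

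For $X$ near $\bar X$, let $\Delta=XX^\top-\bar Z$, and let $\rho$ be the sum of $|\Delta_{ij}|$ over $\Omega\setminus\{(0,0)\}$. Then

$$R(X)-R(\bar X)=\rho-\Delta_{00}+\frac\gamma2\operatorname{tr}\Delta\ge\Big(1-\frac\gamma2\Big)(\rho-\Delta_{00}).$$

Let $d$ and $v$ be as in Section A.5, and take $M$ close enough to $I$ that $\|v\|_\infty\le1/2$. For small $d$, (16) and (17) give

$$\Delta_{00}\le2\|d\|^2+\tfrac12\|d\|_1\le\|d\|_1\le\rho.$$

Thus $\bar X$ is a local minimizer.

Now raise the $(0,0)$ entry of $\bar Z$ to $M_{00}$. The matrix stays PSD, and the objective falls by $(1-\gamma/2)(M_{00}-\bar Z_{00})>0$. Since $k\ge2$, some off-diagonal pair in $G\times G$ is unobserved. Increase that pair as far as positive semidefiniteness allows. The objective does not change, and the matrix becomes singular, so it has a factor with $r$ columns. Hence $\bar X$ is not a global minimizer of (7).

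**Conclusion (ii).** Since $k\le r$,

$$2m+k(k+1)=(r+1)(r+2)+2k<(r+1)(r+4).$$

So (3) holds with $r+1$ columns, and the claim follows from Theorem 1 and Lemma 1. ∎
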